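# BOREL REGULARITY OF PARETO SOLUTION SETS FOR POLYNOMIAL VECTOR OPTIMIZATION PROBLEMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine what remains of the closedness of Pareto solution sets for unconstrained problems with finitely many continuous polynomial objectives of degree at most $d\ge2$ on a real separable Banach space $X$. If $X$ is reflexive and all its polynomials of degree at most $d$ are weakly sequentially continuous, every such solution set is $G_\delta$. In every other space we construct a solution set which is not Borel. The least number of objectives needed is three for $d\ge4$, and three or four for $d=3$. For $d=2$ it is five if $X$ is quasi-reflexive and four if it is not. On $\ell_p$, $1<p<\infty$, non-Borel solution sets occur exactly when $d\ge p$.

**KEYWORDS:** Pareto solution sets; Polynomials on Banach spaces; Analytic sets; Quasi-reflexive spaces.

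**AMS Subject Classification:** 90C29, 46G25, 46B10, 54H05

## 1. Introduction

Closedness of a solution set allows one to pass to the limit in a sequence of optimal decisions. Su and Hang [18] considered this property for the ideal, Pareto, proper and weak solutions of vector optimization problems in infinite-dimensional spaces. Their Theorem 3.2 would imply that every continuous $f:X\to\mathbb R^m$ has a closed Pareto solution set. This cannot hold as stated: for $f(x)=(x,3x-x^3)$ on $\mathbb R$, that set is $(-\infty,-1]\cup(2,\infty)$. Non-closed efficient sets go back to Arrow, Barankin and Blackwell [5].

In finite dimensions, however, the Pareto solution set of a polynomial problem is semialgebraic. One may therefore hope that a weaker form of the assertion in [18] holds for polynomial objectives in infinite dimensions.

Earlier work points in both directions. Agler [1] studied the topological structure of numerical ranges; Contino, Fongi and Muro [6] and Nguyen [15] obtained convexity theorems for two or three quadratic functions on a Hilbert space. On the other hand, Pestov [17] realized arbitrary complete metric spaces as zero sets of Banach space valued analytic maps; Lerario, Rizzi and Tiberio [14] investigated the failure of Sard's theorem for polynomial maps; Kaufman [11] and Kurka [13] produced non-Borel sets in every non-reflexive space by choosing a suitable norm or Lipschitz function. We have not found a description of the spaces in which finitely many scalar polynomials can produce such sets.

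Our purpose is to give this description for Pareto solution sets and to count the objectives required. Let $X$ be a real separable Banach space and $d\ge2$. If $X$ is reflexive and its polynomials of degree at most $d$ are weakly sequentially continuous, the correct replacement for "closed" is "$G_\delta$". Otherwise even "Borel" fails, and the least number of objectives for which it fails is as follows.

| | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| $\dim X^{**}/X<\infty$ | 5 | 3 or 4 | 3 |
| $\dim X^{**}/X=\infty$ | 4 | 3 or 4 | 3 |

Section 2 collects definitions and classical tools. Section 3 contains the constructions, the lower bounds on the number of objectives, and the classification. Section 4 concludes.

## 2. Preliminaries

Throughout, $X$ is a real separable Banach space, $\mathbb N=\{0,1,\dots\}$, and $K=\{1,2\}^{\mathbb N}$ is the Cantor space. Inequalities in $\mathbb R^m$ are componentwise. A *polynomial of degree at most $d$* is a sum of functions $x\mapsto B_j(x,\dots,x)$, $0\le j\le d$, where $B_j$ is bounded and $j$-linear. *Quadratic* means of degree at most two.

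**Definition 2.1.** Let $f:X\to\mathbb R^m$. A point $z$ *dominates* $x$ if $f(z)\le f(x)$ and $f(z)\ne f(x)$. The set of undominated points is denoted by $PS(f)$. We write $m(X,d)$ for the least $m$ such that $PS(f)$ is non-Borel for some polynomial map $f:X\to\mathbb R^m$ of degree at most $d$. If there is no such $m$, then $m(X,d)=\infty$.

In the notation of [18], $PS(f)=PS_{\min}(X,F,\mathbb R^m_+)$ with $F(x)=\{f(x)\}$. Appending a zero objective does not change this set.

**Definition 2.2.** The space $X$ has *property $(R_d)$* if it is reflexive and every polynomial of degree at most $d$ on $X$ is weakly sequentially continuous. It is *quasi-reflexive* if $\dim X^{**}/X<\infty$.

Property $(R_d)$ is familiar from the theory of polynomially reflexive spaces [4, 8]. If $X$ has either property in Definition 2.2, so does $X\times\mathbb R^k$. For $(R_d)$, expand a polynomial in the $k$ real variables.

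*Analytic* sets are continuous images of Polish spaces, and *coanalytic* sets are their complements. Both classes contain the Borel sets and are closed under countable unions, countable intersections and continuous preimages. A nonempty analytic set is a continuous image of $\mathbb N^{\mathbb N}$. An analytic subset of $K$ is the projection of a closed subset of $K\times\mathbb N^{\mathbb N}$. Every uncountable Polish space contains a non-Borel analytic set.

**Proposition 2.3.** ([12, 14.11, 18.11, 18.18, 12.13]) *Let $\Omega$ be a standard Borel space, $E$ a Polish space, and $R\subset\Omega\times E$ a Borel set.*

(i) *(Souslin) A set which is both analytic and coanalytic is Borel.*

(ii) *(Lusin) The set of $\omega$ whose section $R_\omega$ is a singleton is coanalytic.*

(iii) *(Arsenin–Kunugui) If every $R_\omega$ is $\sigma$-compact, the projection of $R$ to $\Omega$ is Borel.*

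(iv) *(Kuratowski–Ryll-Nardzewski) Let $M_\omega\subset E$ be nonempty closed sets such that $\{\omega:M_\omega\cap U\ne\emptyset\}$ is Borel for every open $U$. Then there are Borel maps $s_n:\Omega\to E$ such that $\{s_n(\omega)\}_n$ is a dense subset of $M_\omega$ for every $\omega$.*

**Proposition 2.4.** *Let $E$ be a Banach space.*

(i) ([3, Theorem 1.5.6]) *Let $S\subset E$ be bounded and at positive distance from $0$. If the weak closure of $S$ contains $0$ or is not weakly compact, then $S$ contains a basic sequence.*

(ii) *(Helly's lemma) Given $F\in E^{**}$ and finitely many $\varphi_i\in E^*$, there is $e\in E$ with $\|e\|\le\|F\|+1$ and $\varphi_i(e)=F(\varphi_i)$ for all $i$.*

Finally, fix a basis of the symmetric $2\times2$ matrices consisting of three positive definite matrices. Let $[S]\in\mathbb R^3$ be the coordinate vector of $S$. Then

$$[S]\le0\quad\Longrightarrow\quad S=0\ \text{ or }\ S\text{ is negative definite}.\tag{2.1}$$

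For continuous affine maps $V,W:X\to\ell_2$ we use the Gram matrix

$$G(x)=\begin{pmatrix}\|Wx\|^2&\langle Vx,Wx\rangle\\ \langle Vx,Wx\rangle&\|Vx\|^2\end{pmatrix}.$$

It is positive semidefinite and quadratic in $x$. Its quadratic form takes the value $\|Vx-uWx\|^2$ at $(u,-1)$.

## 3. Borel regularity of the Pareto solution sets

### 3.1. The regular case

**Proposition 3.1.** *If $f:X\to\mathbb R^m$ is continuous, then $PS(f)$ is coanalytic. It is $G_\delta$ if $m\le2$, or if $X$ has $(R_d)$ and $f$ is a polynomial map of degree at most $d$.*

*Proof.* We may assume $m\ge2$. Let $f^i$ be $f$ with its $i$th component omitted, and put

$$E_{i,q}=f^i(\{f_i<q\})+\mathbb R^{m-1}_+.$$

Then

$$X\setminus PS(f)=\bigcup_{i=1}^m\ \bigcup_{q\in\mathbb Q}\{x:f_i(x)>q,\ f^i(x)\in E_{i,q}\}.\tag{3.1}$$

Each $E_{i,q}$ is analytic, which gives the first assertion. If $m=2$, it is an interval. Under $(R_d)$, the open set $\{f_i<q\}$ is a countable union of closed balls. These are weakly sequentially compact, so their images under $f^i$ are compact. In both cases $E_{i,q}$ is $\sigma$-compact, and (3.1) is an $F_\sigma$ set. □

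### 3.2. Construction of irregular solution sets

The first construction encodes a set in the solutions of an eigenvalue equation.

**Lemma 3.2.** *Let $X$ be infinite-dimensional, $d\ge2$ and $A\subset K$. Assume that either*

(I) *$X$ fails $(R_d)$ and $A$ is analytic, or*

(II) *$A$ is $F_\sigma$.*

*Then there are continuous affine maps $V,W:X\to\ell_2$, a polynomial $\zeta$ of degree at most $d$, a functional $\kappa\in X^*$, and a continuous injection $\iota$ of $K$ into*

$$Z=\{x:Vx=uWx\text{ for some }u\in\mathbb R\}$$

*with the following properties.*

(a) *$W$ vanishes nowhere, and $Vx=uWx$ implies $u>0$.*

(b) *$\varepsilon\in A$ if and only if some $x\in Z$ satisfies $\zeta(x)=\zeta(\iota\varepsilon)$ and $\kappa(x)<\kappa(\iota\varepsilon)$.*

*Proof.* **Step 1: a basic sequence.** In case (I) we find a basic sequence $(e_n)$, bounded and bounded away from zero, and a homogeneous polynomial $P$ of degree $j\in\{1,\dots,d\}$ such that

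$$P(x+ae_n)\longrightarrow P(x)+a^j\qquad(x\in X,\ a\in\mathbb R).\tag{3.2}$$

If $X$ is not reflexive, take $j=1$ and any nonzero $P\in X^*$. The intersection of $\{P=1\}$ with a large closed ball is weakly closed but not weakly compact. It contains a basic sequence by Proposition 2.4(i).

If $X$ is reflexive, let $P$ be a homogeneous polynomial of least degree $j$ which is not weakly sequentially continuous. For every weakly null sequence $(e_n)$, minimality of $j$ gives

$$P(x+ae_n)-P(x)-a^jP(e_n)\longrightarrow0.$$

Hence some weakly null sequence satisfies $P(e_n)\to c\ne0$. Divide $P$ by $c$ and extract a basic sequence by Proposition 2.4(i).

In case (II), take $j=1$ and any normalized basic sequence. In both cases, extend the coefficient functionals to a bounded sequence $(e_n^*)$ in $X^*$.

**Step 2: a tree.** Put $F_0=K\times\{(0,0,\dots)\}$. Choose $F\subset K\times\mathbb N^{\mathbb N}$ with projection $A$ as follows. In case (I), take a closed subset of $K\times\{1,2,\dots\}^{\mathbb N}$. In case (II), write $A=\bigcup A_n$ with $A_n$ closed and take $F=\bigcup_n A_n\times\{0^n1^\infty\}$. In both cases $F\cup F_0$ is closed.

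Regard its elements as sequences of pairs, and let $T$ be the tree of their finite initial segments. We write $\preceq$ for the initial segment relation and $|t|$ for length. A nonempty node $t$ has a parent $t^-$ and a last entry $(\varepsilon(t),l(t))$.

Let $\overline T=T\cup F\cup F_0$, and identify $\sigma\in\overline T$ with $\{t\in T:t\preceq\sigma\}$. These sets are precisely the chains which contain the root and are closed under initial segments. Thus $\overline T$ is a compact subset of $\{0,1\}^T$.

Choose a bijection $i:T\to\mathbb N$ which lists parents before children, so that $i(t)\ge|t|$. Set

$$\delta_t=8^{-i(t)},\qquad\theta(\sigma)=\sum_{t\preceq\sigma}\delta_t.$$

The function $\theta:\overline T\to\mathbb R$ is positive, continuous and injective.

**Step 3: the functions $\zeta$ and $\kappa$.** For distinct indices $n(t)$, to be specified, put

$$a_t=(\varepsilon(t)4^{-|t|})^{1/j},\qquad x^\sigma=\sum_{\emptyset\ne t\preceq\sigma}a_te_{n(t)},\qquad\mu_t=e^*_{n(t)}/a_t.$$

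Let $\mu_\emptyset$ be the constant function $1$. The series for $x^\sigma$ converges uniformly in $\sigma$ when ordered by length. We have $\|\mu_t\|\le C4^{|t|}$ for $t\ne\emptyset$, and $\mu_t(x^\sigma)$ equals $1$ if $t\preceq\sigma$ and $0$ otherwise.

In case (I), use (3.2) to choose the indices successively so that

$$\eta_t=P(x^t)-P(x^{t^-})-a_t^j\quad\text{satisfies}\quad|\eta_t|\le a_t2^{-i(t)}.$$

Put $\zeta=P-\sum_{t\ne\emptyset}\eta_t\mu_t$, where the series converges in $X^*$. Let $\kappa$ be the sum of the two functionals $\mu_t$ with $|t|=1$ and $l(t)=0$.

In case (II), take any distinct indices and put

$$\zeta=\sum_{t\ne\emptyset}\varepsilon(t)32^{-|t|}\mu_t,\qquad\kappa=-\sum_{t\ne\emptyset}l(t)32^{-|t|}\mu_t.$$

These series converge in $X^*$, because there are at most $4^n$ nodes of length $n$.

With $b=4$ in case (I) and $b=32$ in case (II), we obtain

$$\zeta(x^\sigma)=\sum_{\emptyset\ne t\preceq\sigma}\varepsilon(t)b^{-|t|}.$$

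In case (I) this follows by telescoping for finite $\sigma$, and then by continuity for infinite $\sigma$.

Define $\iota\varepsilon=x^{(\varepsilon,0)}$, where $(\varepsilon,0)\in F_0$. This map is continuous and injective. Expansions in base $b$ with digits $0,1,2$ are unique. Hence $\zeta(x^\sigma)=\zeta(\iota\varepsilon)$ exactly when $\sigma$ is infinite and has first component $\varepsilon$. Moreover, $\kappa(x^\sigma)$ is constant for $\sigma\in F_0$ and strictly smaller for $\sigma\in F$. So (b) will follow if we arrange that $Z=\{x^\sigma:\sigma\in\overline T\}$.

**Step 4: the equations.** Let $Y$ be the closed span of the vectors $e_{n(t)}$. Consider the system

$$x\in Y,\qquad\theta(s)\mu_s(x)+\sum_{t\succ s}\delta_t\mu_t(x)=u\mu_s(x)\quad(s\in T).\tag{3.3}$$

The series converge in $X^*$, since $\delta_t\|\mu_t\|\le C2^{-i(t)}$. Each pair $(x^\sigma,\theta(\sigma))$ is a solution.

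Conversely, let $(x,u)$ be a solution. For $h\in C^\infty(\mathbb R)$ put

$$\Delta_\emptyset h=h(\theta(\emptyset)),\qquad\Delta_th=h(\theta(t))-h(\theta(t^-)),\qquad I(h)=\sum_{t\in T}\Delta_th\,\mu_t(x).$$

The sum converges absolutely, because $|\Delta_th|\le C_h\delta_t$. For $\tilde h(r)=rh(r)$ we have

$$\Delta_t\tilde h=\theta(t)\Delta_th+\delta_t\sum_{s\prec t}\Delta_sh.$$

Interchanging absolutely convergent sums and using (3.3) gives $I(\tilde h)=uI(h)$. Also $I(1)=1$. Every smooth $h$ can be written as $h(u)+(r-u)h_1(r)$ with $h_1$ smooth. Therefore

$$I(h)=h(u)\qquad(h\in C^\infty(\mathbb R)).$$

Since $I(h)=0$ whenever $h$ vanishes on the compact set $\theta(\overline T)$, we have $u=\theta(\sigma)$ for some $\sigma\in\overline T$.

Given $s\in T$, choose a smooth $h$ equal to $1$ on $\{\theta(\tau):s\preceq\tau\}$ and to $0$ on the rest of $\theta(\overline T)$. This is possible because the two sets are compact and disjoint. Then $\mu_s(x)=I(h)=h(u)=\mu_s(x^\sigma)$. As $(e_n)$ is basic and $x\in Y$, it follows that $x=x^\sigma$.

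By separability, $Y$ is the common kernel of countably many functionals. Thus (3.3) consists of countably many equations $v_n(x)=uw_n(x)$ with $v_n,w_n$ continuous and affine. After multiplying each equation by a sufficiently small positive number, $V=(v_n)$ and $W=(w_n)$ are continuous affine maps into $\ell_2$. The equation for $s=\emptyset$ gives $W$ a nonzero constant coordinate. Since $\theta>0$, (a) holds as well. □

**Proposition 3.3.** *Under the assumptions of Lemma 3.2, let $m=5$ if $d=2$, $m=4$ if $d=3$, and $m=3$ if $d\ge4$. There are a polynomial map $f:X\to\mathbb R^m$ of degree at most $d$ and a homeomorphic embedding $z:K\to X$ such that*

$$z(\varepsilon)\in PS(f)\iff\varepsilon\notin A.$$

*Proof.* Write $X=X_0\times\mathbb R^2$, with variables $(x,a,b)$. If $X$ fails $(R_d)$, so does $X_0$. Apply Lemma 3.2 in $X_0$. On $Z$, the eigenvalue $u=\langle Vx,Wx\rangle/\|Wx\|^2$ depends continuously on $x$.

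Put $r=m-2$. We construct a polynomial map $g:X\to\mathbb R^r$ of degree at most $d$ and a continuous map $p:Z\to\mathbb R^2$ such that

$$g(x,p(x))=0\quad(x\in Z),\qquad g(x,a,b)\le0\ \Longrightarrow\ g(x,a,b)=0\text{ and }x\in Z.\tag{3.4}$$

*Case $d\ge4$.* Take $g=\|Vx-aWx\|^2$ and $p=(u,0)$.

*Case $d=3$.* Take $p=(u,\|Wx\|^2)$ and

$$g_1=\|Wx\|^2-b,\qquad g_2=\|Vx\|^2-2a\langle Vx,Wx\rangle+a^2b.$$

Then $g_2+a^2g_1=\|Vx-aWx\|^2$. So $g\le0$ forces $Vx=aWx$, hence $a>0$, and hence $g=0$.

*Case $d=2$.* Take $p=\|Wx\|(1,u)$ and

$$g=\left[G(x)-\begin{pmatrix}a^2&ab\\ab&b^2\end{pmatrix}\right].$$

The matrix in brackets is nonnegative on vectors orthogonal to $(a,b)$, so it is not negative definite. By (2.1), $g\le0$ forces it to vanish. Then $a^2=\|Wx\|^2>0$ and $\|Vx-(b/a)Wx\|^2=0$.

This proves (3.4). Now set

$$f=(g_1,\dots,g_{r-1},\ g_r+\zeta,\ g_r-\zeta,\ \kappa),\qquad z(\varepsilon)=(\iota\varepsilon,p(\iota\varepsilon)).$$

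If $f(x,a,b)\le f(z(\varepsilon))$, adding the two inequalities containing $\zeta$ shows that $g\le0$. Thus $g=0$, $x\in Z$ and $\zeta(x)=\zeta(\iota\varepsilon)$. Only the last objective can improve. By (3.4) and Lemma 3.2(b), such an improvement exists exactly when $\varepsilon\in A$. □

When $X$ is not quasi-reflexive, one quadratic objective can be saved. The next lemma is a version of James's triangular sequences [9] with infinitely many columns, in the spirit of Davis and Johnson [7].

**Lemma 3.4.** *If $X$ is not quasi-reflexive, there are $e_{i,n}\in X$ and $\varphi_{i,k}\in X^*$, indexed by $i,n,k\in\mathbb N$, such that $\|e_{i,n}\|\le2^{-i}$, $\sup_k\|\varphi_{i,k}\|<\infty$ for each $i$, and*

$$\varphi_{l,k}(e_{i,n})=\begin{cases}1&\text{if }l=i\text{ and }k\le n,\\0&\text{otherwise.}\end{cases}$$

*Proof.* An infinite biorthogonal system in $X^{**}/X$ gives $F_i\in X^{**}$ and $\Psi_i\in X^{***}$ with $\Psi_i|_X=0$ and $\Psi_i(F_l)=\delta_{il}$. Enumerate the pairs $(i,n)$ so that $(i,n)$ precedes $(i,n+1)$. At stage $(i,n)$ do the following.

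1. If $n=0$, subtract an element of $X$ from $F_i$ so that $F_i$ annihilates all functionals already chosen. This preserves biorthogonality.
2. By Helly's lemma for $\Psi_i$, choose $\varphi_{i,n}$ of norm at most $\|\Psi_i\|+1$ which annihilates all vectors already chosen and satisfies $F_l(\varphi_{i,n})=\delta_{il}$ for every $l$ whose stage $(l,0)$ has been reached.
3. By Helly's lemma for $F_i$, choose $e_{i,n}$ of norm at most $\|F_i\|+1$ which agrees with $F_i$ on all functionals chosen so far, including $\varphi_{i,n}$.

The stated identities follow. Finally, for each $i$, multiply the $e_{i,n}$ by one small positive constant and divide the $\varphi_{i,k}$ by it. □

**Proposition 3.5.** *Suppose that $X$ is not quasi-reflexive, and let $A\subset[0,1]$ be nonempty and analytic. There are a quadratic map $f:X\to\mathbb R^4$ and a homeomorphic embedding $z:[0,1]\to X$ such that $z(u)\in PS(f)$ if and only if $u\notin A$.*

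*Proof.* Let $Y$ be the closed span of the vectors in Lemma 3.4. By boundedness and density, each column $(\varphi_{i,k}(x))_k$ tends to zero when $x\in Y$. Conversely, any null sequences $(\xi_{i,k})_k$ with $\sup_i\sum_k|\xi_{i,k}-\xi_{i,k+1}|<\infty$ are the columns of

$$x=\sum_{i,n}(\xi_{i,n}-\xi_{i,n+1})e_{i,n}\in Y.\tag{3.5}$$

Choose a continuous surjection $\psi:\mathbb N^{\mathbb N}\to A$. For each finite sequence $t$, put $A_t=\{\psi(\sigma):t\prec\sigma\}$, choose $c_t\in A_t$, and set $\rho_t=\operatorname{diam}A_t+2^{-|t|}$.

Relabel the columns of functionals so that there are two, $(\alpha_{t,k})_k$ and $(\beta_{t,k})_k$, for each $t$, and one more, $(\gamma_k)_k$. Let $tk$ denote $t$ followed by $k$. Require $x\in Y$ and, at $x$, for all $t$ and $k$,

$$\begin{aligned}\alpha_{t,k}-\alpha_{t,k+1}&=\alpha_{tk,0},&\qquad\beta_{t,0}&=\alpha_{t,0},\\2\rho_t\beta_{t,k+1}+c_t\beta_{t,k}&=u\beta_{t,k},&2\gamma_{k+1}&=u\gamma_k.\end{aligned}$$

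As in Lemma 3.2, this system can be written as $Vx=uWx$, now with $V,W:X\to\ell_2$ bounded and linear. We claim that

$$u\in A\iff\text{some solution }x\text{ has }\alpha_{\emptyset,0}(x)\ne0.\tag{3.6}$$

Suppose that a solution has $\alpha_{t,0}(x)\ne0$. Since $\alpha_{t,k}(x)\to0$, some child $tk$ has $\alpha_{tk,0}(x)\ne0$. Since the geometric sequence $\beta_{t,k}(x)$ tends to zero, $|u-c_t|<2\rho_t$. Starting at the root, we obtain a branch $\sigma$ along which this inequality holds. Along it, $c_t\to\psi(\sigma)$ and $\rho_t\to0$. Hence $u=\psi(\sigma)$.

Conversely, let $u=\psi(\sigma)$. For $t=(\sigma_0,\dots,\sigma_{n-1})$ prescribe

$$\alpha_{t,k}(x)=\mathbf 1_{\{k\le\sigma_n\}},\qquad\beta_{t,k}(x)=\Big(\frac{u-c_t}{2\rho_t}\Big)^k,$$

and let all other columns vanish. The ratios have modulus at most $1/2$, so (3.5) gives a solution. This proves (3.6).

For $u\in[0,1]$, let $z(u)$ be given by (3.5) with $\gamma_k=(u/2)^k$ and all other columns zero. Then $z$ is continuous and injective, $Vz(u)=uWz(u)$, and $Wz(u)\ne0$. Put

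$$f(x)=\big([G(x)],\ \alpha_{\emptyset,0}(x)\big).$$

Suppose that $x$ dominates $z(u)$. The form $G(x)-G(z(u))$ has the nonnegative value $\|Vx-uWx\|^2$ at $(u,-1)$, so it vanishes by (2.1). Hence $Vx=uWx$ and $\alpha_{\emptyset,0}(x)<0$. By (3.6), $u\in A$.

If $u\in A$, take a solution from (3.6). We have $Wx\ne0$, since $\beta_{\emptyset,0}(x)\ne0$. Rescale it so that $\|Wx\|=\|Wz(u)\|$ and $\alpha_{\emptyset,0}(x)<0$. Then $G(x)=G(z(u))$, and $x$ dominates $z(u)$. □

### 3.3. Lower bounds for quadratic objectives

In view of (3.1), we study images of open sets under a quadratic map $g:X\to\mathbb R^k$. Write

$$g(x+h)=g(x)+g'(x)h+Q(h),\qquad Q(h)=B(h,h),$$

with $B$ symmetric and bilinear. The map $g$ factors through the quotient of $X$ by

$$N=\{h:B(h,\cdot)=0,\ g'(0)h=0\}.$$

Let $M$ be a closed affine subspace of $X$, with $M=X$ unless stated otherwise. Derivatives and ranks below refer to $g|_M$. A *multiplier* at $x\in M$ is a nonzero $\lambda\in\mathbb R^k$ with $\lambda\cdot g'(x)=0$. It satisfies

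$$\lambda\cdot(g(z)-g(x))=\lambda\cdot Q(z-x)\qquad(z\in M).\tag{3.7}$$

The points with a given multiplier $\lambda$ form a closed affine subspace, possibly empty, on which $\lambda\cdot g$ is constant.

Fix a countable base of open balls in $X$, and let $U\subset X$ be open. Call $y$ a *simple value* on $M\cap U$ if there are a basic ball $O\subset U$ and a subspace $\Sigma\subset\mathbb R^k$ spanned by rational vectors with the following property: exactly one line in $\Sigma$ is spanned by a multiplier at some point of $g^{-1}(y)\cap M\cap O$. Every simple value belongs to $g(M\cap U)$.

**Lemma 3.6.** *Let $O$ be an open ball, and suppose that $g'$ has rank at most $\min\{1,k-1\}$ on the nonempty set $\Phi=g^{-1}(y)\cap M\cap O$. Then either some point of $\Phi$ has a rational multiplier, or $k\ge2$ and $g'(x)$ has the same one-dimensional range for all $x\in\Phi$. In either case, $y$ is a simple value on $M\cap O$.*

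*Proof.* Suppose that there is no rational multiplier. Then $k\ge2$ and $g'(x)=a_x(\cdot)\tau_x$ for $x\in\Phi$, with both factors nonzero.

Assume that $\tau_x$ and $\tau_z$ are independent for some $x,z\in\Phi$. By (3.7), $Q(z-x)$ is orthogonal to $\tau_x^\perp+\tau_z^\perp=\mathbb R^k$. Thus $g$ is affine on $[x,z]$, and $[x,z]\subset\Phi$.

The derivative at the midpoint is $(a_x\tau_x+a_z\tau_z)/2$. It has rank at most one, so $a_x$ and $a_z$ are proportional. Rescale so that $a_x=a_z$. Any rational $\lambda$ with $\lambda\cdot\tau_x<0<\lambda\cdot\tau_z$ is then a multiplier somewhere on the segment, a contradiction.

For the last assertion, take $\Sigma$ to be the line spanned by a rational multiplier in the first case. In the second, take a coordinate plane not contained in $\tau_x^\perp$. □

**Proposition 3.7.** *For every quadratic $g:X\to\mathbb R^2$ and every open $U\subset X$, the set $g(U)$ is Borel.*

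*Proof.* Quotient maps are open, so we may assume $N=\{0\}$. We may also assume that $U$ is a ball. Let $M_\lambda$ be the set of points with multiplier $\lambda$. Let $\Gamma$ be the convex cone of all $\lambda\in\mathbb R^2$ such that $\lambda\cdot Q\ge0$ on some closed subspace of finite codimension. Its boundary lies in at most two lines through the origin.

We claim that $M_\lambda$ is finite-dimensional for nonzero $\lambda\in\operatorname{int}\Gamma$. Write $\lambda=\lambda_1+\lambda_2$ with independent $\lambda_1,\lambda_2\in\Gamma$. Choose a closed subspace $E$ of finite codimension on which both forms $\lambda_i\cdot Q$ are nonnegative.

If $h\in E$ and $\lambda\cdot B(h,\cdot)=0$, both forms vanish at $h$. The Cauchy–Schwarz inequality gives $B(h,E)=0$. On the space of such $h$, the map $h\mapsto B(h,\cdot)$ therefore has finite rank. Its kernel has dimension at most two, since $N=\{0\}$. This proves the claim.

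Each $g(M_\lambda\cap U)$ is a connected subset of a line. Let $S$ be the union of $\operatorname{int}g(U)$ and of these sets for nonzero $\lambda\in\mathbb Q^2\cup\partial\Gamma$. Only countably many distinct sets occur, so $S$ is Borel.

Let $y\in g(U)\setminus S$. No preimage in $U$ has rank two. By Lemma 3.6, they all have rank one and a common multiplier $\lambda$. Fix one of them, $x$.

The form $\lambda\cdot Q$ is semidefinite on $\ker g'(x)$. To see this, take $\mu$ independent of $\lambda$. By the implicit function theorem, $x$ has a product neighborhood in $U$ whose first coordinate is $\mu\cdot g$ and whose slices are connected. If the form were indefinite, (3.7) would show that $\lambda\cdot(g-y)$ takes both signs on the slice through $x$. Continuity and the intermediate value theorem on nearby slices would then give $y\in\operatorname{int}g(U)$.

Thus one of $\pm\lambda$ belongs to $\Gamma$, and it lies in the interior because $y\notin S$. The fiber $g^{-1}(y)\cap U$ is a locally closed subset of the finite-dimensional space $M_\lambda$, so it is $\sigma$-compact. By Proposition 2.3(iii), $g(U)\setminus S$ is Borel. □

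For $k=3$, let $\Lambda_0$ be the subspace of all $\lambda$ such that $\lambda\cdot Q$ vanishes on some closed subspace of finite codimension.

**Lemma 3.8.** *Let $g:X\to\mathbb R^3$ be quadratic with $\Lambda_0\ne\mathbb R^3$, and let $U$ be open. All but countably many points of $g(U)\setminus\operatorname{int}g(U)$ are simple values on $U$.*

*Proof.* Put $D=\mathbb R^3\setminus\operatorname{int}g(U)$. A function on a second countable space has only countably many strict local maximum points. It therefore suffices to consider $y\in g(U)\cap D$ which is not a strict local maximum point on $D$ of any rational linear functional.

Suppose that $y$ is not simple, and put $\Phi=g^{-1}(y)\cap U$. The rank of $g'$ on $\Phi$ is at most two. By Lemma 3.6, the relatively open set $\Phi_2\subset\Phi$ where it equals two is nonempty. The multiplier line $\nu(x)$ is unique and continuous on $\Phi_2$. It is not constant on any nonempty relatively open subset, since otherwise $\Sigma=\mathbb R^3$ would make $y$ simple.

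**Step 1.** We show that, on some nonempty relatively open $\Phi'\subset\Phi_2$, all the lines $\nu(x)$ lie in one plane $\Lambda$. This is clear if they all lie in $\Lambda_0$. Otherwise take

$$\Phi'=\{x\in\Phi_2:\nu(x)\not\subset\Lambda_0\}.$$

For $x\in\Phi'$, choose a unit multiplier $\lambda$ and $h\in\ker g'(x)$ with $\lambda\cdot Q(h)>0$. Choose a two-dimensional subspace $E$ which $g'(x)$ maps onto $\lambda^\perp$. Every $w$ with $\lambda\cdot w\ge0$ has a unique expression $w=g'(x)a+tQ(h)$ with $a\in E$ and $t\ge0$. On this half-space define the continuous map $R$ by

$$g(x+a+\sqrt t\,h)=y+w+R(w).$$

Then $R(w)=Q(a)+2\sqrt t\,B(a,h)=O(|w|^{3/2})$ as $w\to0$.

Fix $\epsilon\in(0,1)$. If $w_0$ is sufficiently small and $\lambda\cdot w_0>\epsilon|w_0|$, the closed ball of radius $\epsilon|w_0|$ about $w_0$ lies in the half-space, and $w\mapsto w_0-R(w)$ maps it into itself. Brouwer's theorem gives $y+w_0\in g(U)$. These $w_0$ form an open set, so $y+w_0\notin D$. Consequently, every limit $w$ of directions $(y_n-y)/|y_n-y|$, with $y_n\in D\setminus\{y\}$ and $y_n\to y$, satisfies $\lambda\cdot w\le0$.

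If three of these multipliers were independent, some combination $q$ of them with positive coefficients would be rational. It would satisfy $q\cdot w<0$ for all such directions. Then $y$ would be a strict local maximum point of $q$ on $D$, which was excluded.

**Step 2.** Choose a basic ball $O\subset U$ with $\emptyset\ne\Phi\cap O\subset\Phi'$. There are $x_n\to x_0$ in $\Phi\cap O$ such that the lines $\nu(x_n)$, $n\ge0$, are pairwise distinct. Let $\pi$ be the orthogonal projection onto $\Lambda$. By (3.7), $\pi Q(x_n-x_l)=0$ for all $n,l$. Polarization and the equalities $g(x_n)=y$ give

$$\pi B(x_n-x_0,x_l-x_0)=0,\qquad\pi g'(x_0)(x_n-x_0)=0.$$

Thus $\pi g=\pi y$ on the closed affine hull $L$ of these points. It follows that $g^{-1}(y)\cap L$ is the zero set of one real quadratic function on $L$.

If the derivative of that function at $x_0$ is nonzero, its zero set is a smooth hypersurface near $x_0$. If the derivative is zero, the zero set is a cone with vertex $x_0$. In both cases, a path in $\Phi\cap O$ joins $x_0$ to some $x_n$ with $n\ge1$.

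Along this path, $\nu$ covers a nondegenerate arc of lines in $\Lambda$. Choose a rational plane $\Sigma\ne\Lambda$ such that $\Sigma\cap\Lambda$ belongs to the arc. Exactly one line of $\Sigma$ is then a multiplier line on $\Phi\cap O$. So $y$ is simple, a contradiction. □

**Proposition 3.9.** *If $X$ is quasi-reflexive, then $g(U)$ is Borel for every quadratic $g:X\to\mathbb R^3$ and every open $U\subset X$.*

*Proof.* Call a family $(g_\omega)$ of continuous maps on $X$, indexed by a standard Borel space, *Borel* if $\omega\mapsto g_\omega(x)$ is Borel for each $x$. By separability, it is then jointly Borel. Call $(M_\omega)$ *admissible* if

$$M_\omega=\{x:a_{\omega,n}(x)=0\text{ for all }n\in\mathbb N\}$$

for Borel families of continuous affine functions $a_{\omega,n}$. Consider the following statement.

$(S_k)$: For every admissible family $(M_\omega)$, every Borel family of quadratic maps $g_\omega:X\to\mathbb R^k$ and every open $U$, the set $\{\omega:0\in g_\omega(M_\omega\cap U)\}$ is Borel.

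**Step 1: $(S_0)$ holds.** We must show that the condition $M_\omega\cap U\ne\emptyset$ is Borel. Both $X^{**}$ and $X^*$ are separable. Extend the $a_{\omega,n}$ weak-star continuously to $X^{**}$, and let $\widetilde M_\omega$ be their common zero set. The extended families are Borel, since every point of $X^{**}$ is the weak-star limit of a sequence in $X$.

By weak-star compactness, $\widetilde M_\omega$ meets a closed ball $D\subset X^{**}$ exactly when

$$\inf_{\xi\in D}\sum_{n\le l}|a_{\omega,n}(\xi)|=0\qquad\text{for every }l.$$

The infima can be taken over a countable norm dense subset of $D$, so this condition is Borel. Hence meeting any given norm open set is a Borel condition.

This property of a family of affine subspaces survives intersection with the kernel of a fixed continuous functional $b$. Indeed, an affine subspace $M$ meets $\ker b$ inside an open ball $O$ exactly in the following two cases:

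- $M$ meets both $O\cap\{b>0\}$ and $O\cap\{b<0\}$;
- $M$ meets $O$ and meets neither of those sets.

Since $X$ is a finite intersection of such kernels in $X^{**}$, $(S_0)$ follows.

**Step 2: if $(S_{k-1})$ holds, the set of $\omega$ for which $0$ is a simple value of $g_\omega$ on $M_\omega\cap U$ is coanalytic.** Discard the Borel set where $M_\omega$ is empty, and choose dense selectors $s_n(\omega)$ by Proposition 2.3(iv). For each line $\nu\subset\mathbb R^k$, choose in a Borel way an orthonormal basis $\lambda_1,\dots,\lambda_k$ with $\lambda_1\in\nu$.

The points of $M_\omega$ with multiplier $\lambda_1$ form the set

$$M_{\omega,\nu}=\{x\in M_\omega:\lambda_1\cdot g_\omega'(x)(s_n(\omega)-s_0(\omega))=0\text{ for all }n\}.$$

This family is admissible, since $2g_\omega'(x)h=g_\omega(x+h)-g_\omega(x-h)$. Where $M_{\omega,\nu}$ is nonempty, $\lambda_1\cdot g_\omega$ is constant on it. Evaluation at a Borel selector shows that the constant is Borel in $(\omega,\nu)$.

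Applying $(S_{k-1})$ to the remaining components $\lambda_i\cdot g_\omega$, we see that

$$\{(\omega,\nu):0\in g_\omega(M_{\omega,\nu}\cap O)\}$$

is Borel for each basic ball $O$. Restrict to $\nu\subset\Sigma$, apply Proposition 2.3(ii), and take the countable union over $O\subset U$ and $\Sigma$.

**Step 3: $(S_{k-1})$ implies $(S_k)$ for $k=1,2$.** The set in $(S_k)$ is analytic. Let $\Omega_1$ consist of those $\omega$ for which $g_\omega$ has a zero in $U$ that is a finite affine combination of the $s_n(\omega)$. For each number of terms, the admissible coefficients form a $\sigma$-compact set. Thus $\Omega_1$ is Borel by Proposition 2.3(iii).

Suppose that $g_\omega|_{M_\omega}$ has rank $k$ at a zero $x\in U$. Its derivative is onto on a space $E$ spanned by finitely many differences $s_n(\omega)-s_0(\omega)$. For $s_l(\omega)$ sufficiently close to $x$, the implicit function theorem gives a zero in $(s_l(\omega)+E)\cap U$. Hence $\omega\in\Omega_1$.

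If there are zeros in $M_\omega\cap U$ but none has rank $k$, then $0$ is simple by Lemma 3.6. The set in $(S_k)$ is therefore the union of $\Omega_1$ and the set in Step 2. It is coanalytic, and hence Borel by Proposition 2.3(i).

**Step 4.** Return to $g:X\to\mathbb R^3$. If $\Lambda_0=\mathbb R^3$, then $B$ vanishes on $E\times E$ for some closed $E$ of finite codimension. So $N$ has finite codimension and $g(U)$ is $\sigma$-compact.

Otherwise apply $(S_2)$ and Step 2 to the family $g-y$, $y\in\mathbb R^3$. The simple values form a coanalytic set. By Lemma 3.8, $g(U)$ is the union of this set, an open set and a countable set. As $g(U)$ is also analytic, it is Borel. □

### 3.4. The classification

**Theorem 3.10.** *Let $X$ be a real separable Banach space and $d\ge2$.*

(i) *If $X$ has $(R_d)$, then $PS(f)$ is $G_\delta$ for every $m$ and every polynomial map $f:X\to\mathbb R^m$ of degree at most $d$. If $X$ is also infinite-dimensional, every $G_\delta$ subset of $K$ occurs as the trace of such a set on an embedded copy of $K$.*

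(ii) *If $X$ fails $(R_d)$, these solution sets are coanalytic, and every coanalytic subset of $K$ occurs as such a trace. Moreover, $m(X,d)=3$ when $d\ge4$, and $m(X,d)\in\{3,4\}$ when $d=3$. When $d=2$,*

$$m(X,2)=\begin{cases}5&\text{if }X\text{ is quasi-reflexive},\\4&\text{otherwise.}\end{cases}$$

*Proof.* The assertions about descriptive classes and traces follow from Propositions 3.1 and 3.3. Choosing a non-Borel analytic set $A$ in Propositions 3.3 and 3.5 gives all the upper bounds on $m(X,d)$. Proposition 3.1 gives $m(X,d)\ge3$.

Let $f$ be quadratic. The set $E_{i,q}$ in (3.1) is the image of the open set $\{f_i<q\}\times\mathbb R^{m-1}$ under the quadratic map

$$(x,t)\longmapsto f^i(x)+(t_1^2,\dots,t_{m-1}^2).$$

It is Borel for $m=3$ by Proposition 3.7. If $X$ is quasi-reflexive, it is Borel for $m=4$ by Proposition 3.9. In these cases (3.1) shows that $PS(f)$ is Borel, which gives the remaining lower bounds. □

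**Example 3.11.** Let $1<p<\infty$. Polynomials of degree less than $p$ on $\ell_p$ are weakly sequentially continuous [16]. For $d\ge p$, the polynomial $\sum x_n^d$ equals $1$ on the weakly null sequence of unit vectors. Thus $\ell_p$ has $(R_d)$ exactly when $d<p$.

The space $L_p[0,1]$ fails $(R_2)$, since it contains a complemented copy of $\ell_2$. James's space is quasi-reflexive and non-reflexive. Tsirelson's original space has $(R_d)$ for every $d$ [4]. Theorem 3.10 gives the following values.

| $X$ | $m(X,2)$ | $m(X,d)$ for $d\ge4$ |
|---|---|---|
| $c_0$, $\ell_1$, $L_1[0,1]$, $C[0,1]$ | 4 | 3 |
| James's space, $L_p[0,1]$ $(1<p<\infty)$, $\ell_p$ $(1<p\le2)$ | 5 | 3 |
| $\ell_p$ $(2<p<\infty)$ | $\infty$ | 3 if $d\ge p$, otherwise $\infty$ |
| Tsirelson's original space | $\infty$ | $\infty$ |

**Remark 3.12.** The closest precedents known to us are those of Kaufman and Kurka. Kaufman [10] represented bounded analytic sets as point spectra of operators on suitable separable Banach spaces. That idea underlies Proposition 3.5, where a pair of operators into $\ell_2$ is built on any prescribed space that is not quasi-reflexive. In [11, 13], a non-Borel set is encoded in a norm or a Lipschitz function, and the dividing line is reflexivity. Here the data are at most five polynomials, and the dividing lines are $(R_d)$ and quasi-reflexivity.

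Step 4 of Lemma 3.2 adapts the classical identification of eigenvectors of an adjoint multiplication operator with point evaluations. The local covering arguments in Proposition 3.7 and Lemma 3.8 are standard second-order openness arguments, as in [2, Chapter 20].

## 4. Conclusion

For unconstrained polynomial problems of degree at most $d\ge2$ on a separable Banach space, the closedness assertion of [18, Theorem 3.2] can be replaced by a $G_\delta$ assertion exactly when the space has $(R_d)$. In all other such spaces it cannot be replaced even by Borel measurability. We have found the exact number of objectives at which measurability is lost for $d=2$ and for every $d\ge4$. For $d=3$ we have proved only that this number is three or four.

## References

1. J. Agler, Geometric and topological properties of the numerical range, Indiana Univ. Math. J., 31, 1982, 767–777.
2. A. A. Agrachev and Yu. L. Sachkov, Control Theory from the Geometric Viewpoint, Springer, 2004.
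3. F. Albiac and N. J. Kalton, Topics in Banach Space Theory, Springer, 2006.
4. R. Alencar, R. M. Aron and S. Dineen, A reflexive space of holomorphic functions in infinitely many variables, Proc. Amer. Math. Soc., 90, 1984, 407–411.
5. K. J. Arrow, E. W. Barankin and D. Blackwell, Admissible points of convex sets, in Contributions to the Theory of Games II, Princeton University Press, 1953, 87–91.
6. M. Contino, G. Fongi and S. Muro, Polyak's theorem on Hilbert spaces, arXiv:2107.10905.
7. W. J. Davis and W. B. Johnson, Basic sequences and norming subspaces in non-quasi-reflexive Banach spaces, Israel J. Math., 14, 1973, 353–367.
8. J. D. Farmer, Polynomial reflexivity in Banach spaces, Israel J. Math., 87, 1994, 257–273.
9. R. C. James, Weak compactness and reflexivity, Israel J. Math., 2, 1964, 101–119.
10. R. Kaufman, Lipschitz spaces and Suslin sets, J. Funct. Anal., 42, 1981, 271–273.
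11. R. Kaufman, Topics on analytic sets, Fund. Math., 139, 1991, 215–229.
12. A. S. Kechris, Classical Descriptive Set Theory, Springer, 1995.
13. O. Kurka, Reflexivity and sets of Fréchet subdifferentiability, Proc. Amer. Math. Soc., 136, 2008, 4467–4473.
14. A. Lerario, L. Rizzi and D. Tiberio, Sard properties for polynomial maps in infinite dimension, arXiv:2407.02296.
15. H.-Q. Nguyen, The joint range of quadratic mapping on Hilbert space, arXiv:2512.06437.
16. A. Pełczyński, A property of multilinear operations, Studia Math., 16, 1957, 173–182.
17. V. Pestov, Analytic subsets of Hilbert spaces, arXiv:dg-ga/9503011.
18. T. V. Su and D. D. Hang, Closedness of the optimal solution sets for general vector alpha optimization problems, J. Nonlinear Anal. Optim., 11 (1), 2020, 1–14.
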